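\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\R}{\mathbb R}
\newcommand{\nl}{\mathcal L_n}
\newcommand{\bt}{\tilde\beta}
\newcommand{\bh}{\hat\beta}

\begin{document}
\title{\bf Dominance Among Selection Estimators in Regression With Normal Scale Mixture Errors: An Exact Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent{\it Abstract:} In the regression model $y=X\beta+\epsilon$ with unknown scale and $q$ suspected linear restrictions, a selection estimator is the least squares fit in a data-chosen model lying between the restricted and the full one. Under normal errors and prediction loss, no such estimator dominates another (Kempthorne, 1984). We find all finite-variance scale mixtures of multivariate normal laws for which this remains true. It does if and only if the multivariate Student law with $q+2$ degrees of freedom is a scale mixture, but not a finite scale mixture, of the error law.

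In a wider class of signed normal mixtures, some selection estimator beats another by a constant factor at every parameter value if and only if this Student law is not a scale mixture of the error law at all. Exact thresholds follow for Student, slash and contaminated normal errors.

\vspace{9pt}\noindent{\it Key words and phrases:} Admissibility, Elliptically contoured distribution, Multivariate Student's t, Preliminary test estimator, Signed measure, Variable selection.
\end{quotation}

\section{Introduction}
A linear regression is often fitted after deciding, from the same data, which restrictions to impose. This paper asks when one way of making that decision can be uniformly better than another.

We work with the model
\begin{equation}\label{model}
y=X\beta+\epsilon ,
\end{equation}
in which $X$ is a fixed $n\times p$ matrix of rank $p<n$. The error vector has the elliptically contoured density
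\begin{equation}\label{mix}
f(x)=\int_0^\infty\phi_{\mathcal N_n(0,\,t^{-1}\sigma^2V)}(x)\,\W(dt).
\end{equation}
Here $\phi$ denotes a normal density, $V$ is known and positive definite, and $\sigma>0$ is unknown. The fixed signed measure $\W$ on $(0,\infty)$ has total mass one, makes $f$ nonnegative, and satisfies
\begin{equation}\label{cond}
\int_0^\infty(1+t^{-1})\,|\W|(dt)<\infty .
\end{equation}
Thus $\mathrm{Cov}(\epsilon)=\sigma_\epsilon^2V$, where $\sigma_\epsilon^2=\sigma^2\int t^{-1}\W(dt)>0$. These assumptions hold throughout. We distinguish two classes.
\begin{enumerate}
\item[(i)] \emph{Scale mixtures of normal laws}, for which $\W$ is the law of a positive random variable $T$. The choice $T\sim\chi^2_\gamma$, $\gamma>2$, gives Student's law with $\gamma$ degrees of freedom (d.f.), with density proportional to $(\sigma^2+x'V^{-1}x)^{-(n+\gamma)/2}$. Rescaling $T$ only relabels $\sigma$.
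\item[(ii)] \emph{Signed mixtures}, for which $\W$ may have a negative part, as in Srivastava and Bilodeau (1989). Condition \eqref{cond} includes finite total variation.
\end{enumerate}

For signed mixtures, Arashi, Saleh and Tabatabaey (2012) compared five estimators of $\beta$ when $q$ linear restrictions are suspected. Three of them are least squares fits: the unrestricted, the restricted and the preliminary test estimator. The superiority statements obtained among these three hold on parts of the parameter space, and the authors conclude that the normal-theory comparisons carry over to elliptical errors. Risks of preliminary test estimators under spherical errors had been studied by Giles (1991).

Under normality, such partial comparisons cannot be made uniform by any change of test. Kempthorne (1984) proved that, for prediction loss, every variable-selection procedure is admissible among least squares fits. This is the closest earlier result; Kabaila (1997) treats misspecified regression models. The restriction to least squares fits matters, since Stein-type estimators improve on preliminary test estimators (Sclove, Morris and Radhakrishnan, 1972). For admissibility among equivariant shrinkage estimators under spherical errors with unknown scale, see Maruyama and Strawderman (2020). We know of no earlier description of the error laws for which Kempthorne's conclusion holds.

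Our aim is to give that description. Call a probability law $\M$ on $(0,\infty)$ a \emph{complement} of $\W$ if
\begin{equation}\label{compl}
\text{the image of }\M(d\lambda)\,\W(dt)\text{ under }(\lambda,t)\mapsto\lambda t\text{ is the }\chi^2_{q+2}\text{ law}.
\end{equation}
Equivalently, if $\Lambda\sim\M$ is independent of $\epsilon$, then $\epsilon/\sqrt\Lambda$ has Student's law with $q+2$ d.f. There is at most one complement, because the Mellin transform of a chi-square law has no zeros on the imaginary axis. For class (i) and prediction loss we prove the following trichotomy.
\begin{enumerate}
\item[1.] If there is a complement with infinite support, no selection estimator dominates another.
\item[2.] If there is a complement with finite support, some selection estimator dominates another, but never by a constant factor.
\item[3.] If there is no complement, some selection estimator dominates another by a constant factor.
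\end{enumerate}
The criterion for domination by a constant factor holds in class (ii) too. Neither criterion involves $n$, $p$, $X$ or $V$.

Section 2 defines the estimators and Section 3 derives the risk identities. The comparisons are in Section 4, followed by remarks in Section 5. The longer proofs are collected in the Appendix.

\section{Estimators and Tests of Hypothesis}
Let the suspected restrictions be $H_0:H\beta=h$, where $H$ is $q\times p$ of rank $q$ and $1\le q\le p$. Put $m=n-p$, $C=X'V^{-1}X$ and $V_1=(HC^{-1}H')^{-1}$. The generalized least squares (GLS) estimator and its restricted version are
\[
\bt=C^{-1}X'V^{-1}y,\qquad \bh=\bt-C^{-1}H'V_1(H\bt-h),
\]
and the usual test statistic is
\[
\nl=\frac{(H\bt-h)'V_1(H\bt-h)}{qS^2},\qquad mS^2=(y-X\bt)'V^{-1}(y-X\bt).
\]

A \emph{selection estimator} chooses an affine subspace of $\R^p$ containing $\{H\beta=h\}$ and reports the GLS fit in that subspace. The choice may depend on $y$ in any measurable way and may be randomized. No invariance is required. With $H=I_p$ and $h=0$, every variable-selection procedure is included.

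The simplest examples are the preliminary test estimators (PTEs)
\begin{equation}
\bh_A=\bh\,I(\nl\in A)+\bt\,I(\nl\notin A),
\end{equation}
where $A\subset[0,\infty)$ is a Borel set. Reversing the test gives $\bh_{A^c}$. The usual PTE $\bh^{PT}$ has $A=[0,F_\alpha)$, with $F_\alpha$ the upper $\alpha$ point of the $F_{q,m}$ law.

We use the prediction risk
\begin{equation}\label{risk}
R(\beta^*)=E[(\beta^*-\beta)'C(\beta^*-\beta)].
\end{equation}
We say that $\beta_1^*$ \emph{dominates} $\beta_2^*$ if $R(\beta_1^*)\le R(\beta_2^*)$ for all $(\beta,\sigma)$, with strict inequality somewhere. It does so \emph{by a constant factor} if, for some $\delta\in(0,1)$, we have $R(\beta_1^*)\le(1-\delta)R(\beta_2^*)$ for all $(\beta,\sigma)$.

To obtain a canonical form, fix $\beta_0$ with $H\beta_0=h$. Express $V^{-1/2}(y-X\beta_0)$ in an orthonormal basis adapted to $V^{-1/2}X\ker H\subset V^{-1/2}X\R^p$. The data become $(w,z,u)\in\R^q\times\R^{p-q}\times\R^m$, with mean $(\eta,\zeta,0)$ and error density \eqref{mix} with $V=I_n$. The loss is squared error for $(\eta,\zeta)$, and $H_0$ says that $\eta=0$. Moreover,
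\[
B:=\frac{|w|^2}{|w|^2+|u|^2}=\frac{q\nl}{m+q\nl}.
\]
A selection estimator has the form $(w-Qw,z)$, where $Q$ is a data-dependent orthogonal projection of $\R^q$.

\section{Quadratic Risk of the Estimators}
The loss of $(w-Qw,z)$ minus that of $(w,z)$ equals $(2\eta-w)'Qw$. The risk difference of two selection estimators is therefore
\begin{equation}\label{Delta}
\Delta_k(\eta,\sigma^2)=E[(2\eta-w)'k(w,z,u)],\qquad k=E[Q_1-Q_2\mid w,z,u]\,w .
\end{equation}
The function $k$ lies in the class $\K$ of measurable $\R^q$-valued functions with $|k|\le|w|$, and we use \eqref{Delta} for every $k\in\K$. We treat one value of $\zeta$ at a time. Since translating $z$ preserves $\K$, we may take $\zeta=0$.

Let $N_k(\eta,v)$ be the expectation in \eqref{Delta} under $\mathcal N_n(0,vI_n)$ errors. Because $|2\eta-w|\,|w|\le|\eta|^2+|w-\eta|^2$,
\begin{equation}\label{bound}
|N_k(\eta,v)|\le|\eta|^2+qv,\qquad \Delta_k(\eta,v)=\int N_k(\eta,v/t)\,\W(dt).
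\end{equation}
Both functions are continuous on $\R^q\times(0,\infty)$. Write $\bar N_k(r,v)$ and $\bar\Delta_k(r,v)$ for their averages over the sphere $|\eta|^2=r$, and set
\[
d_k(v,\ell)=v^{-1}\bar N_k(v\ell,v),\qquad\text{so that}\quad |d_k(v,\ell)|\le\ell+q .
\]
Throughout, $\xi$ denotes a $\chi^2_q$ variable. If the errors are $\mathcal N_n(0,vI_n)$ and $\eta$ has the prior $\mathcal N_q(0,vI_q)$, then $2\eta-w$ has mean zero and is independent of the data. Hence
\begin{equation}\label{kemp}
E\,d_k(v,\xi)=0\qquad\text{for every }v>0 .
\end{equation}
This is the conjugate-prior identity behind Kempthorne's theorem, and it is not new. The next lemma transfers it to other error laws, at the price of a boundary term.

\begin{lem}\label{average}
Suppose that $\W$ has a complement $\M$. For $k\in\K$ and $r>0$ put
\[
J_k(r)=\frac1r\int\bar\Delta_k(r,r/\lambda)\,\M(d\lambda),\qquad
b_k(r)=E\int_1^{1/\xi}d_k(rv,\xi)\,\frac{dv}{v}.
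\]
Then $J_k$ is continuous, $|b_k(r)|\le E[(\xi+q)|\log\xi|]<\infty$, and
\begin{equation}\label{flux}
q\int_{r_1}^{r_2}J_k(r)\,\frac{dr}{r}=b_k(r_2)-b_k(r_1),\qquad 0<r_1<r_2<\infty .
\end{equation}
\end{lem}

\begin{proof}
The vector $\epsilon/\sqrt\Lambda$ has finite variance, so $E\Lambda^{-1}<\infty$. Thus \eqref{cond} and \eqref{bound} justify Fubini's theorem, and \eqref{compl} gives $J_k(r)=r^{-1}E\bar N_k(r,r/\chi^2_{q+2})$. Now $r^{-1}\bar N_k(r,r/\ell)=\ell^{-1}d_k(r/\ell,\ell)$, and the $\chi^2_{q+2}$ density at $\ell$ is $\ell/q$ times the $\chi^2_q$ density. So $qJ_k(r)=E\,d_k(r/\xi,\xi)$, which is bounded and continuous. The left side of \eqref{flux} is then
\[
E\int_{r_1/\xi}^{r_2/\xi}d_k(v,\xi)\frac{dv}v
=\int_{r_1}^{r_2}E\,d_k(v,\xi)\frac{dv}v+b_k(r_2)-b_k(r_1).
\]
The integral on the right vanishes by \eqref{kemp}. The bound on $b_k$ follows from that on $d_k$.
\end{proof}

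Next take $k=g(B)w$, where $g$ is a Borel function on $[0,1]$ with $|g|\le1$. The risk difference does not then depend on $\zeta$. If $g$ takes only the values $\pm1$, we have $\Delta_k=R(\bh_A)-R(\bh_{A^c})$, where $\{\nl\in A\}=\{g(B)=1\}$.

Let $B_j$ have the $\mathrm{Beta}(q/2+j+1,m/2)$ law. For any bounded $g$ and $j\ge0$ define
\[
G_j(g)=Eg(B_j),\qquad e_j(g)=4jG_{j-1}(g)-(q+2j)G_j(g),
\]
the first term being zero for $j=0$. Put $\pi_j(\ell)=e^{-\ell/2}(\ell/2)^j/j!$. For standard normal errors and $\ell=|\eta|^2$, the usual non-central chi-square identities (Judge and Bock, 1978) read
\[
E[g(B)w]=\eta\sum_j\pi_j(\ell)G_j,\qquad E[g(B)|w|^2]=\sum_j(q+2j)\pi_j(\ell)G_j .
\]
Using $2\ell\pi_j(\ell)=4(j+1)\pi_{j+1}(\ell)$ and mixing over $t$, we get, with $\lambda=|\eta|^2/\sigma^2$,
\begin{equation}\label{series}
\Delta_k=\sigma^2\sum_{j\ge0}e_j(g)K_j(\lambda),\qquad K_j(\lambda)=\int\pi_j(\lambda t)\,t^{-1}\W(dt).
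\end{equation}
Below, $c$ denotes a constant whose value may change. For $0\le r\le1$ the weights satisfy
\begin{equation}\label{Kfacts}
\begin{gathered}
\sum_j(1+j)|K_j(\lambda)|\le c(1+\lambda),\qquad \sum_jjK_j(\lambda)=\frac\lambda2,\\
\sum_j(1-r)^jK_j(\lambda)=K_0(r\lambda).
\end{gathered}
\end{equation}

Let $\cS$ be the Banach space of sequences $e=(e_j)_{j\ge0}$ for which $e_j/(1+j)$ converges, with norm $\|e\|=\sup_j|e_j|/(1+j)$. Writing $(\cdot)_j$ for the rising factorial, put
\[
a_j=\frac{(q/2)_j}{2^j\,j!},\qquad \cS_0=\Big\{e\in\cS:\sum_ja_je_j=0\Big\}.
\]
Since $E\pi_j(\xi)=2^{-q/2}a_j$, the equation defining $\cS_0$ is \eqref{kemp} written in terms of coefficients. The next lemma says that, up to scaling and approximation, it is the only constraint on the risk difference between a test and its reverse.

\begin{lem}\label{approx}
Let $e\in\cS_0$ satisfy finitely many (possibly no) equations $\sum_j\alpha_{ij}e_j=0$, where $\sum_j(1+j)|\alpha_{ij}|<\infty$ for each $i$. For every $\delta>0$ there are $M>0$ and a Borel function $g:[0,1]\to\{-1,1\}$ such that $e(g)$ belongs to $\cS$, satisfies the same equations, and obeys $\|Me(g)-e\|<\delta$.
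\end{lem}
The proof is given in the Appendix.

\section{Comparison}
All comparisons refer to the risk \eqref{risk} under \eqref{model}--\eqref{cond}. We begin with the whole class of signed mixtures.

\begin{thm}\label{factor}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $\W$ has no complement; that is, Student's law with $q+2$ d.f.\ is not a scale mixture of the error law.
\item[(b)] For some Borel set $A$, the PTE $\bh_A$ dominates $\bh_{A^c}$ by a constant factor.
\item[(c)] Some selection estimator dominates another by a constant factor.
\end{enumerate}
\end{thm}

For nonnegative mixing measures, ordinary domination can also be decided exactly.

\begin{thm}\label{main}
Let $\W\ge0$. No selection estimator dominates another if and only if $\W$ has a complement with infinite support. If $\W$ has a complement $\M$ with finite support, there is a Borel set $A$ such that $R(\bh_A)\le R(\bh_{A^c})$ for all $(\beta,\sigma)$, with equality exactly when $|\eta|^2/\sigma^2$ is in the support of $\M$.
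\end{thm}

Say that an error law has \emph{Kempthorne's property} for $q$ if no selection estimator dominates another. For normal errors $\W=\delta_1$ and $\M$ is the $\chi^2_{q+2}$ law, so we recover the known result. The criterion can be evaluated for other standard families as well.

\begin{cor}\label{examples}
\begin{enumerate}
\item[(i)] Student errors with $\gamma>2$ d.f.\ have Kempthorne's property if and only if $\gamma>q+2$.
\item[(ii)] Slash errors, with $T\sim\mathrm{Beta}(\gamma/2,1)$ and $\gamma>2$, have it if and only if $\gamma\ge q+2$.
\item[(iii)] Contaminated normal errors $(1-\omega)\mathcal N_n(0,\sigma^2V)+\omega\mathcal N_n(0,\kappa\sigma^2V)$, with $0<\omega<1<\kappa$, have it if and only if
\[
\omega\,\kappa^{1+q/2}\le1-\omega .
\]
\item[(iv)] Multivariate Laplace errors, with $1/T$ exponential, have it for no $q$.
\end{enumerate}
Whenever the property fails in (i)--(iv), there is domination by a constant factor, except for $\gamma=q+2$ in (i).
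\end{cor}

\begin{cor}\label{normal}
Let $\W\ge0$. If a complement exists for $q$, then Kempthorne's property holds for every smaller number of restrictions. If $T$ is not constant, there is domination by a constant factor whenever $q\ge2/\mathrm{Var}(\log T)$, where $2/\infty=0$. In particular, the normal law is the only finite-variance normal scale mixture that has Kempthorne's property for every $q$.
\end{cor}
The two theorems and their corollaries are proved in the Appendix.

\begin{rem}
The criterion is not a moment condition. For $\kappa=9$ and $\omega=0.01$ the property holds exactly when $q\le2$, and for $\kappa=9$ and $\omega=0.05$ it fails for every $q$. For $\omega\ge1/2$ it fails for every $q$, however close $\kappa$ is to one.
\end{rem}

The sets $A$ above are not given explicitly. For Student errors an explicit dominating pair is available throughout the range in which one exists. Let $T\sim\chi^2_\gamma$ and $\nu=\gamma/2-1$. Then $K_j(\lambda)=n_j(\nu)/(2\nu)$, where
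\[
n_j(\nu)=\frac{(\nu)_j}{j!}\,\frac{\lambda^j}{(1+\lambda)^{\nu+j}}
\]
are negative binomial probabilities. For $0<\alpha<1$ define
\[
P_\nu(\lambda)=\sum_jn_j(\nu)\,P\Big(B_j<\frac{qF_\alpha}{m+qF_\alpha}\Big),\qquad p_\alpha=P_{\nu+1}\Big(\frac q{2\nu}\Big).
\]
Let $\bh^{\,0}$ equal $\bh$ with probability $p_\alpha$ and $\bt$ otherwise, the choice being independent of the data.

\begin{thm}\label{explicit}
For Student errors with $2<\gamma\le q+2$ and every $\alpha\in(0,1)$, the usual PTE $\bh^{PT}$ dominates $\bh^{\,0}$.
\end{thm}

\begin{proof}
Apply \eqref{series} with $g(B)=I(\nl<F_\alpha)-p_\alpha$, and use
\[
(j+1)n_{j+1}(\nu)=\nu\lambda\,n_j(\nu+1),\qquad(\nu+j)n_j(\nu)=\nu(1+\lambda)\,n_j(\nu+1).
\]
Since $\sigma_\epsilon^2=\sigma^2/(2\nu)$, this gives
\begin{align*}
\frac{R(\bh^{PT})-R(\bh^{\,0})}{\sigma_\epsilon^2}
={}&(2\nu\lambda-q)\{P_{\nu+1}(\lambda)-p_\alpha\}\\
&-(q-2\nu)\{P_\nu(\lambda)-P_{\nu+1}(\lambda)\}.
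\end{align*}
The beta probabilities decrease strictly in $j$, and the negative binomial family has monotone likelihood ratio in each of $\lambda$ and $\nu$. Hence $P_{\nu+1}$ is strictly decreasing and $P_\nu\ge P_{\nu+1}$. The first term is therefore negative except at $\lambda=q/(2\nu)$, where it vanishes. The subtracted term is nonnegative because $2\nu\le q$.
\end{proof}

\section{Concluding Remarks}
For normal scale mixtures and prediction loss, Theorem \ref{main} says exactly when comparisons among least squares fits are bound to be partial. If the complement exists and has infinite support, any two distinct risk functions of selection estimators cross. No choice of level, test or intermediate model can then turn the comparisons of $\bt$, $\bh$ and $\bh^{PT}$ in Arashi et al.\ (2012) into a uniform one. Otherwise some pair of PTEs is uniformly ordered, which never happens under normality. By Corollary \ref{normal}, every non-normal scale mixture departs from normal theory in this way once $q$ is large enough.

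The results have limits. When Kempthorne's property fails, we produce a dominated estimator but do not identify all of them, and we do not compute the best constant factor. For signed mixtures we characterize only domination by a constant factor. Other weight matrices, and elliptical laws outside \eqref{mix}--\eqref{cond}, are not treated.

\section{Appendix}
\textbf{Proof of Lemma \ref{approx}}

\emph{Step 1: solving for the $G_j$.} Put
\[
\Gamma_j=\frac{1}{(q+2j)a_j}\sum_{i>j}a_ie_i .
\]
From $4ja_j=(q+2j-2)a_{j-1}$ and $\sum_ja_je_j=0$ we get $4j\Gamma_{j-1}-(q+2j)\Gamma_j=e_j$ for all $j\ge0$. As $a_{j+1}/a_j\to1/2$, dominated convergence shows that $\Gamma_j\to\frac12\lim_ie_i/i$.

The map $(G_j)\mapsto(4jG_{j-1}-(q+2j)G_j)$ is bounded from the space of convergent sequences, with the supremum norm, into $\cS$. Under it, each prescribed equation becomes a homogeneous linear equation in $(G_j)$ with summable coefficients. It suffices to approximate $(\Gamma_j)$ uniformly by a convergent sequence $(MG_j(g))$ satisfying these equations.

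\emph{Step 2: continuous functions.} For $\varphi\in C[0,1]$ we have $G_j(\varphi)\to\varphi(1)$. We claim that the sequences $(G_j(\varphi))$ are dense among convergent sequences. A continuous functional annihilating them gives
\[
c_\infty\varphi(1)+\sum_jc_jG_j(\varphi)=0\quad\text{for all }\varphi\in C[0,1],\qquad\sum_j|c_j|<\infty .
\]
The sum is the integral of $\varphi$ against the integrable function
\[
x^{q/2}(1-x)^{m/2-1}\sum_j\frac{c_j\,x^j}{\mathrm B(q/2+j+1,m/2)},
\]
where $\mathrm B$ is the beta function. Hence $c_\infty=0$ and the power series vanishes on $(0,1)$, so every $c_j$ is zero. The claim follows from the Hahn--Banach theorem.

A dense linear subspace meets every closed subspace of finite codimension in a dense subset of it. We can thus choose $\varphi$ so that $(G_j(\varphi))$ satisfies the equations and is as close to $(\Gamma_j)$ as we wish. Let $M=1+\max|\varphi|$.

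\emph{Step 3: two-valued functions.} We use the following theorem of Dvoretzky, Wald and Wolfowitz (1951). Given finitely many finite atomless signed measures and a measurable function with values in $[-1,1]$, there is a measurable function with values in $\{-1,1\}$ having the same integrals.

Each prescribed equation says that $\int\varphi\,d\mu_i=0$ for a finite, absolutely continuous signed measure $\mu_i$. Fix $\delta'>0$ and let $D_l=[1-2^{1-l},1-2^{-l})$ for $l\ge1$. Since $B_j\to1$ in probability, there is $j_l$ such that $P(B_j\in D_l)\le2^{-l}\delta'$ for $j>j_l$. Choose $g=\pm1$ on $D_l$ so that $Mg$ and $\varphi$ have the same integrals over $D_l$ against all the $\mu_i$ and against the laws of $B_0,\dots,B_{j_l}$. Set $g(1)=1$. Then $\int g\,d\mu_i=0$ for each $i$, and
\[
|MG_j(g)-G_j(\varphi)|\le2M\sum_{l:\,j_l<j}P(B_j\in D_l)\le2M\delta' .
\]
The middle expression tends to zero as $j\to\infty$ by dominated convergence, so $(G_j(g))$ converges. Taking $\delta'$ small finishes the proof. \qed

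\bigskip\noindent\textbf{Proof of Theorem \ref{factor}}

Clearly (b) implies (c).

\emph{(c) implies (a).} Suppose that a complement exists. Apply to a risk function the averaging that defines $J_k(r)$, and integrate against $dr/r$ over $[1,r_2]$. This is integration against a positive measure on the parameter space. For $\bt$, whose risk is $p\sigma_\epsilon^2$, the result is
\[
p\,E(1/\chi^2_{q+2})\log r_2=(p/q)\log r_2 .
\]
By Lemma \ref{average}, the result for every selection estimator is $(p/q)\log r_2+O(1)$. Letting $r_2\to\infty$ excludes (c).

\emph{(a) implies (b).} For $e\in\cS$ define
\[
\Phi e(\lambda)=\sum_je_jK_j(\lambda),\qquad\Psi e(\lambda)=\frac{\Phi e(\lambda)}{1+\lambda},\qquad\Psi e(\infty)=\frac12\lim_j\frac{e_j}j .
\]
Then $\Psi$ is a bounded operator from $\cS$ into $C[0,\infty]$. Indeed, boundedness follows from \eqref{Kfacts}. Continuity of $\Psi e$ is clear for finitely supported $e$ and for $e_j=j$, and these sequences span a dense subspace of $\cS$.

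We claim that $\Psi\cS_0$ contains a strictly negative function. If not, the subspace $\Psi\cS_0$ can be separated from the open convex cone of such functions. By the Riesz theorem there is then a probability measure $\Pi$ on $[0,\infty]$ with $\int\Psi e\,d\Pi=0$ for $e\in\cS_0$. Hence, for a constant $c_0$,
\[
\int\Psi e\,d\Pi=c_0\sum_ja_je_j\qquad\text{for all }e\in\cS .
\]
Let $\rho(d\lambda)=\Pi(d\lambda)/(1+\lambda)$ on $[0,\infty)$. Unit sequences give $\int K_j\,d\rho=c_0a_j$. The sequence $e_j=j$ then gives $\Pi\{\infty\}=0$, the interchange of sum and integral being justified by \eqref{Kfacts}. Thus $\rho\neq0$. Multiplying by $(1-r)^j$ and summing, we obtain
\[
\iint e^{-r\lambda t/2}\,\rho(d\lambda)\,t^{-1}\W(dt)=c_0\,2^{q/2}(1+r)^{-q/2},\qquad0\le r\le1 .
\]
Taking $r=0$ shows that $c_0>0$.

A finite signed measure on $[0,\infty)$ is determined by its Laplace transform on an interval. So the image of $\rho(d\lambda)\,t^{-1}\W(dt)$ under multiplication is a positive multiple of the $\chi^2_q$ law. Weighting by $\lambda t$, we see that the image of $\lambda\rho(d\lambda)\,\W(dt)$ is a positive multiple of the $\chi^2_{q+2}$ law. Now $\lambda\rho(d\lambda)$ is a finite positive measure on $(0,\infty)$, and $\W$ has mass one. After normalization, $\lambda\rho(d\lambda)$ is therefore a complement, contrary to (a). This proves the claim.

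By the claim and Lemma \ref{approx}, there is $g$ with values $\pm1$ such that $\Psi e(g)\le-c<0$ on $[0,\infty]$. For the corresponding set $A$, \eqref{series} gives
\[
R(\bh_A)-R(\bh_{A^c})\le-c\,(\sigma^2+|\eta|^2).
\]
Since $R(\bh_{A^c})\le|\eta|^2+p\sigma_\epsilon^2$, statement (b) follows. \qed

\bigskip
The proof of Theorem \ref{main} needs a fact about the factors of a chi-square variable.

\begin{lem}\label{support}
Let $\Lambda$ and $T$ be independent and positive, with $\Lambda T\sim\chi^2_{q+2}$. Then $Ee^{\tau T}<\infty$ for some $\tau>0$. If the support of $\Lambda$ is infinite, it has an accumulation point in $[0,\infty)$.
\end{lem}

\begin{proof}
The first assertion follows from $P(\Lambda\ge x)\,Ee^{xT/4}\le Ee^{\Lambda T/4}<\infty$, with $x>0$ small.

For the second, suppose that the support is a sequence $0<\lambda_0<\lambda_1<\cdots$ tending to infinity, with masses $p_l$. Let $F(s)=E\Lambda^s=\sum_lp_l\lambda_l^s$. For $\mathrm{Re}\,s\ge0$,
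\[
F(s)\,ET^s=2^s\,\frac{\Gamma(q/2+1+s)}{\Gamma(q/2+1)} .
\]
Thus $F$ is entire and has no zeros with $\mathrm{Re}\,s\ge0$. We have $ET^x\ge P(T\ge t_0)t_0^x$ for $x\ge0$ and $t_0>0$, and $F(x)\le\lambda_0^x$ for $x\le0$. Since $|F(s)|\le F(\mathrm{Re}\,s)$, Stirling's formula shows that $F$ has order at most one.

Next, $\lambda_0^{-s}F(s)\to p_0$ uniformly as $\mathrm{Re}\,s\to-\infty$. Choose $L>0$ with $|\lambda_0^{-s}F(s)|\ge p_0/2$ for $\mathrm{Re}\,s\le-L$. All zeros $s_l$ lie in the strip $-L<\mathrm{Re}\,s<0$. Also, $F$ is bounded on every vertical strip of finite width. Apply Jensen's formula in the discs of radius $2(L+1)$ centred at $-L+ij$, $j\in\mathbb Z$. It shows that the number of zeros with $|\mathrm{Im}\,s-j|\le1$, counted with multiplicity, is bounded uniformly in $j$.

Hadamard's factorization gives
\[
\frac{F'(x)}{F(x)}=F'(0)+\sum_l\Big(\frac1{x-s_l}+\frac1{s_l}\Big).
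\]
Take real parts and use $\mathrm{Re}(1/s_l)<0$. For $x\ge1$ we get
\[
\frac{F'(x)}{F(x)}\le F'(0)+c\sum_{j\ge0}\frac{x+L}{x^2+j^2},
\]
and the right side is bounded. Hence $E\Lambda^x$ grows at most exponentially in $x$, so $\Lambda$ is bounded. This is a contradiction.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}}

If there is no complement, Theorem \ref{factor} provides a dominating pair. Assume from now on that a complement $\M$ exists.

\medskip\noindent\emph{Case 1: $\M$ has infinite support.} We must show that if $k\in\K$ and $\Delta_k\le0$ everywhere, then $\Delta_k\equiv0$. The plan of first bounding a boundary term and then showing that it vanishes comes from the admissibility proofs of Blackwell (1951) and Brown (1966) for location parameters. We begin by proving that, for $k\in\K$,
\begin{equation}\label{rigid}
\Delta_k\le0\ \text{ and }\ J_k\equiv0\quad\Longrightarrow\quad\Delta_k\equiv0\ \text{ and }\ N_k\equiv0 .
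\end{equation}

By continuity, the hypotheses give $\Delta_k(\eta,v)=0$ whenever $\eta\ne0$ and $|\eta|^2/v$ is in the support of $\M$. The function $N_k(\eta,v/t)$ extends to an entire function of $\eta\in\mathbb C^q$, with modulus at most
\[
c\,(|\eta|^2+v/t)\exp\{t\,|\mathrm{Im}\,\eta|^2/(2v)\}.
\]
By \eqref{cond} and the exponential moment in Lemma \ref{support}, $\Delta_k(\cdot,v)$ is real analytic on all of $\R^q$, including the origin. By the same lemma, its zeros on each line through the origin have a finite accumulation point. Hence $\Delta_k\equiv0$.

Integrating $\Delta_k(\eta,v/\lambda)$ against $\M(d\lambda)$ now yields $EN_k(\eta,v/\chi^2_{q+2})=0$, that is,
\[
\int_0^\infty N_k(\eta,1/x)\,x^{q/2}e^{-vx/2}\,dx=0\qquad\text{for all }v>0 .
\]
Uniqueness of Laplace transforms gives $N_k\equiv0$, which proves \eqref{rigid}.

Now assume only that $\Delta_k\le0$. Then $J_k\le0$, and Lemma \ref{average} gives
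\begin{equation}\label{finite}
\int_0^\infty|J_k(r)|\,\frac{dr}r<\infty .
\end{equation}
For $s>0$ let $k_s(x)=s^{-1/2}k(s^{1/2}x)$, which is again in $\K$. We have
\[
N_{k_s}(\eta,v)=s^{-1}N_k(s^{1/2}\eta,sv),\qquad J_{k_s}(r)=J_k(sr),\qquad b_{k_s}(1)=b_k(s).
\]
Choose $s_i\to\infty$ such that $k_{s_i}/|w|$ converges weak-$*$ in $L^\infty(\R^n;\R^q)$. The limit is $k_*/|w|$ for some $k_*\in\K$. Then $N_{k_{s_i}}\to N_{k_*}$ pointwise. By \eqref{bound} and dominated convergence, the same holds for $\Delta$, $J$ and $b$. In particular $\Delta_{k_*}\le0$, and \eqref{finite} gives
\[
\int_{r_1}^{r_2}J_{k_*}(r)\frac{dr}r=\lim_i\int_{s_ir_1}^{s_ir_2}J_k(r)\frac{dr}r=0
\]
for all $0<r_1<r_2<\infty$. So $J_{k_*}\equiv0$, and \eqref{rigid} gives $N_{k_*}\equiv0$. Therefore $b_k(s_i)\to b_{k_*}(1)=0$.

The same argument gives a sequence $s_i'\to0$ with $b_k(s_i')\to0$. Applying \eqref{flux} on $[s_i',s_i]$, we find that $\int_0^\infty J_k(r)\,dr/r=0$. Thus $J_k\equiv0$, and \eqref{rigid} gives $\Delta_k\equiv0$. As $\zeta$ was arbitrary, no selection estimator dominates another.

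\medskip\noindent\emph{Case 2: $\M$ has masses $p_1,\dots,p_l>0$ at distinct points $\lambda_1,\dots,\lambda_l$.} By \eqref{compl}, every bounded Borel function $\varphi$ satisfies
\[
\sum_i\frac{p_i}{\lambda_i}\int\varphi(\lambda_it)\,t^{-1}\W(dt)=\frac1q\,E\varphi(\xi).
\]
In particular,
\begin{equation}\label{two}
\sum_i\frac{p_i}{\lambda_i}K_j(\lambda_i)=\frac{2^{-q/2}}q\,a_j,\qquad
\sum_i\frac{p_i}{\lambda_i}K_0(r\lambda_i\lambda)=\frac1q\,(1+r\lambda)^{-q/2}.
\end{equation}

All positive moments of $T$ are finite, so $\sum_jj^5K_j(\lambda)$ is locally bounded. Since $K_j\ge0$ and $\lambda K_j'=jK_j-(j+1)K_{j+1}$, the functions $K_j$, $K_j'$ and $K_j''$ are $O(j^{-3})$ uniformly on compact subintervals of $(0,\infty)$. Hence the operator $\Phi$ from the proof of Theorem \ref{factor} maps $\cS$ boundedly into $C^2$ on any such interval. Moreover, the equations defining
\[
\cS_1=\{e\in\cS:\ \Phi e(\lambda_i)=(\Phi e)'(\lambda_i)=0,\ i=1,\dots,l\}
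\]
are of the kind allowed in Lemma \ref{approx}. The first identity in \eqref{two} shows that $\cS_1\subset\cS_0$.

Fix $r$ with $0<r<1/\max_i\lambda_i$, and put
\[
Z(\lambda)=\prod_{i=1}^l\Big(\frac{\lambda-\lambda_i}{1+r\lambda}\Big)^2,\qquad\Psi_1e=\frac{\Psi e}{Z}\quad(e\in\cS_1).
\]
By Taylor's formula at the $\lambda_i$, and because $Z(\infty)>0$, the map $\Psi_1$ is a bounded operator from $\cS_1$ into $C[0,\infty]$. We show that its range contains a strictly negative function.

By \eqref{Kfacts} and the second identity in \eqref{two},
\[
(1+r\lambda)^{-q/2}=\sum_jK_j(\lambda)\;q\sum_i\frac{p_i}{\lambda_i}(1-r\lambda_i)^j .
\]
We may differentiate this any number of times in $r$, and the resulting coefficients of $K_j$ still decay geometrically in $j$. So $\Phi\cS$ contains $(1+r\lambda)^{-q/2}U(\lambda)$ whenever $U$ is a polynomial in $\lambda/(1+r\lambda)$. It also contains the function $\lambda$, by \eqref{Kfacts}.

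Since $Z$ is such a polynomial, there is $e^0\in\cS_1$ with $\Phi e^0=(1+r\lambda)^{-q/2}Z$. By Hermite interpolation there is also $e^1\in\cS_1$ with $\Phi e^1=\lambda+(1+r\lambda)^{-q/2}U$ for a suitable $U$. Now $\Psi_1e^0>0$ on $[0,\infty)$ and $\Psi_1e^0(\infty)=0$, while $\Psi_1e^1>0$ in a neighbourhood of $\infty$. By compactness, $e=-e^1-ce^0$ satisfies $\Psi_1e<0$ on $[0,\infty]$ when $c$ is large.

Lemma \ref{approx} now supplies $g$ with values $\pm1$ such that $e(g)\in\cS_1$ and $\Psi_1e(g)<0$ on $[0,\infty]$. For the corresponding set $A$,
\[
R(\bh_A)-R(\bh_{A^c})=\sigma^2(1+\lambda)\,Z(\lambda)\,\Psi_1e(g)(\lambda)\le0,
\]
with equality exactly at $\lambda_1,\dots,\lambda_l$. \qed

\bigskip\noindent\textbf{Proof of Corollary \ref{examples}}

We use the standard factorization into independent variables
\begin{equation}\label{bg}
\chi^2_{\gamma_1}\overset{d}{=}\chi^2_{\gamma_2}\cdot\mathrm{Beta}\big(\gamma_1/2,(\gamma_2-\gamma_1)/2\big),\qquad0<\gamma_1<\gamma_2 .
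\end{equation}

(i) and (ii). If $\gamma<q+2$, then $ET^{-\gamma/2}=\infty$ in both families, whereas $E(\chi^2_{q+2})^{-\gamma/2}<\infty$. So there is no complement. For Student errors, the complement is a point mass when $\gamma=q+2$ and, by \eqref{bg}, a beta law when $\gamma>q+2$. For slash errors, \eqref{bg} gives $T\chi^2_{\gamma+2}\overset d=\chi^2_\gamma$. With a second use of \eqref{bg} if $\gamma>q+2$, this gives a complement with a density whenever $\gamma\ge q+2$.

(iii). Here $\W=(1-\omega)\delta_1+\omega\delta_{1/\kappa}$. Put $\varrho=\omega\kappa^{1+q/2}/(1-\omega)$, and write the $\chi^2_{q+2}$ density as $c_qx^{q/2}e^{-x/2}$. If $\varrho\le1$, then
\[
\mu(x)=\frac{c_q\,x^{q/2}}{1-\omega}\sum_{i\ge0}(-\varrho)^ie^{-\kappa^ix/2}
\]
is positive for $x>0$, since the series alternates and its terms decrease in modulus. It satisfies
\[
(1-\omega)\mu(x)+\omega\kappa\,\mu(\kappa x)=c_qx^{q/2}e^{-x/2}.
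\]
Hence $\mu$ integrates to one and is the density of a complement.

If $\varrho>1$, then $ET^s=1-\omega+\omega\kappa^{-s}$ has a complex zero with $\mathrm{Re}\,s>-1-q/2$. At that point $E(\chi^2_{q+2})^s$ converges absolutely and is nonzero. This is incompatible with $E(\Lambda T)^s=E\Lambda^s\,ET^s$, so no complement exists.

(iv). Here $ET=\infty$, so Lemma \ref{support} rules out a complement.

Theorems \ref{factor} and \ref{main} now give all the assertions. \qed

\bigskip\noindent\textbf{Proof of Corollary \ref{normal}}

Let $\Lambda$ have the complement law for $q$, and let $1\le q'<q$. By \eqref{bg}, the product of $\Lambda$ and a suitable independent beta variable has the complement law for $q'$. This law has a density, so Theorem \ref{main} applies. Also, by independence,
\[
\mathrm{Var}(\log T)\le\mathrm{Var}(\log\chi^2_{q+2})=\sum_{j\ge1}(q/2+j)^{-2}<\frac2q .
\]
Hence there is no complement when $q\ge2/\mathrm{Var}(\log T)$, and Theorem \ref{factor} applies. \qed

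\section*{References}
\newcommand{\bibentry}{\par\noindent\hangindent 25pt }

\bibentry Arashi, M., Saleh, A. K. Md. E. and Tabatabaey, S. M. M. (2012). Regression model with elliptically contoured errors. arXiv:1203.4427.

\bibentry Blackwell, D. (1951). On the translation parameter problem for discrete variables. {\em Ann. Math. Statist.} {\bf 22}, 393--399.

\bibentry Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. {\em Ann. Math. Statist.} {\bf 37}, 1087--1136.

\bibentry Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. {\em Pacific J. Math.} {\bf 1}, 59--74.

\bibentry Giles, J. A. (1991). Pre-testing for linear restrictions in a regression model with spherically symmetric disturbances. {\em J. Econometrics} {\bf 50}, 377--398.

\bibentry Judge, G. G. and Bock, M. E. (1978). {\em The Statistical Implications of Pre-Test and Stein-Rule Estimators in Econometrics}. North-Holland, Amsterdam.

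\bibentry Kabaila, P. (1997). Admissible variable-selection procedures when fitting misspecified regression models by least squares. {\em Comm. Statist. Theory Methods} {\bf 26}, 2303--2306.

\bibentry Kempthorne, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. {\em Biometrika} {\bf 71}, 593--597.

\bibentry Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically symmetric distributions with unknown scale. {\em Ann. Statist.} {\bf 48}, 1052--1071. arXiv:1710.02794.

\bibentry Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. {\em Ann. Math. Statist.} {\bf 43}, 1481--1490.

\bibentry Srivastava, M. S. and Bilodeau, M. (1989). Stein estimation under elliptical distributions. {\em J. Multivariate Anal.} {\bf 28}, 247--259.

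\end{document}
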